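# A short proof of the spectral bounds for augmented Lagrangian preconditioning of symmetric saddle point systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzi, Feder, Heltai, and Mugnaioni recently analyzed the ideal block triangular preconditioner for saddle point systems that are augmented at the variational level, assuming a symmetric positive semidefinite leading form and a constraint matrix of full rank. They showed that the preconditioned spectrum lies in an interval $[\eta,1]$ with $\eta>0$. They also bounded $\eta$ from below, given an inf-sup condition, an inverse estimate, and a matching scaling of the augmentation. We give a shorter proof of both results, with the same hypotheses and constants. The lower bound follows from two applications of the Cauchy–Schwarz inequality, with no Schur complement, min–max principle, or auxiliary eigenvalue problem. The same argument identifies, on a fixed mesh, the discretizations for which the whole spectrum tends to $1$ as the augmentation parameter grows.

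**Key words.** augmented Lagrangian, saddle point systems, preconditioning, eigenvalue bounds, inf-sup condition

**MSC codes.** 65F08, 65F10, 65N30

## 1. Introduction

When a constraint in a partial differential equation is enforced by a Lagrange multiplier, a mixed finite element method produces a linear system

$$
\begin{pmatrix} A & C^T\\ C&0\end{pmatrix}
\begin{pmatrix}\mathbf u\\ \boldsymbol\lambda\end{pmatrix}
=\begin{pmatrix}\mathbf f\\ \mathbf g\end{pmatrix}. \tag{1.1}
$$

Incompressible flow, weakly imposed boundary conditions, and fictitious domain methods all give systems of this kind.

We work in the setting of [1], which goes back to Boffi and Lovadina [6]. Let $V$ be a real Hilbert space and $\Lambda\subseteq H\subseteq\Lambda'$ a Gelfand triple of real Hilbert spaces. The constraint is described by a bounded linear operator $L\colon V\to\Lambda$. The leading form $a_0$ on $V$ is symmetric and positive semidefinite, with continuity constant $c_a$. The discrete spaces $V_h\subset V$ and $\Lambda_h\subset H$ have dimensions $n$ and $m\ge1$, and the blocks $A$ and $C$ represent $a_0(u_h,v_h)$ and $(Lv_h,\mu_h)_H$.

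Two conditions govern the behavior under mesh refinement. They are the inf-sup condition

$$
\sup_{0\ne v_h\in V_h}\frac{(Lv_h,\mu_h)_H}{\|v_h\|_V}\ge\beta\,\|\mu_h\|_{\Lambda'}\qquad\forall\mu_h\in\Lambda_h \tag{1.2}
$$

and the inverse estimate

$$
\|\mu_h\|_{\Lambda'}\ge c_I\,h^s\|\mu_h\|_H\qquad\forall\mu_h\in\Lambda_h, \tag{1.3}
$$

where $\beta>0$, $c_I>0$, and $s\ge0$ do not depend on the mesh size $h$.

### 1.1. Motivation and contributions

Augmented Lagrangian (AL) preconditioners traditionally add $\gamma C^TW^{-1}C$ to the leading block of (1.1), for a positive definite weight $W$. See [4, 8], and [2, 3] for fictitious domain methods. Benzi, Feder, Heltai, and Mugnaioni [1] add the form $\gamma h^{-\alpha}(Lu_h,Lv_h)_H$ instead, which is cheaper to assemble. Their main result has two parts. The first [1, Theorem 5.1] encloses the preconditioned spectrum in an interval $[\eta,1]$. The second [1, Theorem 5.4] bounds $\eta$ from below when (1.2) and (1.3) hold and $\alpha=2s$.

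The proof in [1] passes through two generalized eigenvalue problems. One identifies $\eta$ by the theory of Rayleigh quotients. The other identifies the inf-sup constant, by a result quoted from Malkus [10]. The two quotients are minimized over different complements of $\ker(C)$, so a comparison of energies is needed to connect them.

The other established approach to such bounds uses the augmented Schur complement. For an invertible leading block, its inverse is given by the Sherman–Morrison–Woodbury formula [4, Lemma 4.1]. Park [12] gives a concise variational treatment that also covers semidefinite blocks. It expresses the inverse Schur complement as a constrained minimum, applies the Courant–Fischer theorem, and inserts a bounded right inverse of $C$, whose existence is an equivalent form of the inf-sup condition. For grad-div stabilization, the Schur complement has also been estimated directly from the inf-sup condition [11].

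We prove both theorems of [1] without these intermediate objects. The key observation is that every vector $\mathbf v$ in the minimization defining $\eta$ solves an equation $\hat A\mathbf v=C^T\boldsymbol\mu$, with $\hat A$ positive semidefinite. We test this equation once with $\mathbf v$ and once with the vector that realizes the inf-sup condition for $\boldsymbol\mu$. The multiplier then cancels, and the bound of [1] remains.

Combining the inf-sup condition with the Cauchy–Schwarz inequality in the energy seminorm is a classical device, which we take from the stability theory of symmetric saddle point problems [5, Chapters 3 and 4]. Stability estimates of this type are applied to the iterated penalty method in [7]. Our contribution is to apply the device directly to the quotient defining $\eta$, where it gives the exact constants of [1]. Our proof of the enclosure is a shortened form of the eigenvector computation in [1], and the splitting in Section 3.1 is due to [1, 9]. No result from these works is assumed.

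### 1.2. Outline

Sections 2 and 3 fix the notation and describe the augmented system. Section 4 proves the two theorems and then examines large values of $\gamma$. Section 5 concludes.

## 2. Notation

We fix bases $\{\phi_i\}_{i=1}^n$ of $V_h$ and $\{\psi_k\}_{k=1}^m$ of $\Lambda_h$. The coefficient vectors of $v_h$ and $\mu_h$ are $\mathbf v$ and $\boldsymbol\mu$.

For a symmetric positive semidefinite matrix $G$ we write $|\mathbf v|_G=(\mathbf v^TG\mathbf v)^{1/2}$. The Cauchy–Schwarz inequality is used in the two forms

$$
\mathbf u^TG\mathbf v\le|\mathbf u|_G|\mathbf v|_G,\qquad
\mathbf u^T\mathbf w\le|\mathbf u|_G|\mathbf w|_{G^{-1}}. \tag{2.1}
$$

The first holds also for singular $G$. The second requires $G$ to be symmetric positive definite (SPD).

## 3. The augmented system

Let $\gamma>0$ and $\alpha\ge0$, and let $\widetilde A$ be the matrix of the form

$$
a_0(u_h,v_h)+\gamma h^{-\alpha}(Lu_h,Lv_h)_H .
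$$

Set $C_{ki}=(L\phi_i,\psi_k)_H$, $M_{kl}=(\psi_k,\psi_l)_H$, and $W=h^\alpha M$. The augmented matrix and its ideal preconditioner are

$$
\widetilde{\mathcal A}_\gamma=\begin{pmatrix}\widetilde A&C^T\\ C&0\end{pmatrix},
\qquad
\widetilde{\mathcal P}_\gamma=\begin{pmatrix}\widetilde A&C^T\\ 0&-\frac1\gamma W\end{pmatrix}.
$$

As in [1], we assume throughout that

$$
C\text{ has full row rank and }\widetilde{\mathcal P}_\gamma\text{ is invertible}. \tag{3.1}
$$

The first condition follows from (1.2). Since $\widetilde A$ is positive semidefinite, the second says exactly that $\widetilde A$ is SPD. This property does not depend on $\gamma$. It follows from the coercivity condition $a_0(v,v)+\xi\|Lv\|_H^2\ge\delta\|v\|_V^2$, with $\xi,\delta>0$, imposed in [1].

### 3.1. Splitting of the augmented block

Let $\pi_H$ be the $H$-orthogonal projector onto $\Lambda_h$, let $\kappa=I-\pi_H$, and let $E$ be the matrix of $(\kappa Lu_h,\kappa Lv_h)_H$. By the normal equations, $\pi_HLv_h$ has coefficient vector $M^{-1}C\mathbf v$. Pythagoras' theorem therefore gives $\|Lv_h\|_H^2=|C\mathbf v|_{M^{-1}}^2+|\mathbf v|_E^2$, and hence

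$$
\widetilde A=\hat A+\gamma C^TW^{-1}C,\qquad \hat A:=A+\gamma h^{-\alpha}E. \tag{3.2}
$$

The matrix $\hat A$ is symmetric positive semidefinite and may be singular.

## 4. Spectral analysis of the preconditioned matrix

Define

$$
\mathcal S:=\{\mathbf v\in\mathbb R^n:\ \mathbf u^T\hat A\mathbf v=0\ \ \forall\,\mathbf u\in\ker(C)\}.
$$

By (3.2), $\mathbf u^T\hat A=\mathbf u^T\widetilde A$ for $\mathbf u\in\ker(C)$. Thus $\mathcal S$ is the orthogonal complement of $\ker(C)$ in the inner product given by $\widetilde A$, and

$$
\mathbb R^n=\mathcal S\oplus\ker(C). \tag{4.1}
$$

For $\mathbf v\neq\mathbf 0$, set

$$
q(\mathbf v):=\frac{\gamma|C\mathbf v|_{W^{-1}}^2}{|\mathbf v|_{\widetilde A}^2}
=\frac{\gamma|C\mathbf v|_{W^{-1}}^2}{|\mathbf v|_{\hat A}^2+\gamma|C\mathbf v|_{W^{-1}}^2},
\qquad
\eta:=\min_{\mathbf 0\ne\mathbf v\in\mathcal S}q(\mathbf v).
$$

The function $q$ is continuous and invariant under scaling, and by (4.1) it maps the unit sphere of $\mathcal S$ into $(0,1]$. So the minimum exists and $0<\eta\le1$.

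**Theorem 4.1** ([1, Theorem 5.1])**.** *Under (3.1), the eigenvalues of $\widetilde{\mathcal P}_\gamma^{-1}\widetilde{\mathcal A}_\gamma$ are real and positive, and they lie in $[\eta,1]$. The eigenvalue $1$ has geometric multiplicity $n$, hence algebraic multiplicity at least $n$.*

*Proof.* A nonzero vector $(\mathbf x;\mathbf y)$ is an eigenvector for $\nu\in\mathbb C$ if and only if

$$
(1-\nu)(\widetilde A\mathbf x+C^T\mathbf y)=\mathbf 0,\qquad
\gamma W^{-1}C\mathbf x=-\nu\mathbf y. \tag{4.2}
$$

For $\nu=1$, the vector $\mathbf x$ is arbitrary and determines $\mathbf y$, so the eigenspace has dimension $n$.

For $\nu\ne1$ we have $\widetilde A\mathbf x=-C^T\mathbf y$, and $\mathbf x\ne\mathbf 0$ because $C^T$ is injective. Multiplying the second equation by $\mathbf x^*C^T$ gives

$$
\gamma\,\mathbf x^*C^TW^{-1}C\mathbf x=\nu\,\mathbf x^*\widetilde A\mathbf x .
$$

Hence $\nu$ is real, and we may take the eigenvector to be real. Since $\widetilde A\mathbf x=-C^T\mathbf y$ is orthogonal to $\ker(C)$, we have $\mathbf x\in\mathcal S$. Therefore $\nu=q(\mathbf x)\in[\eta,1]$. ∎

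*Remark 4.2.* The endpoint $\eta$ is itself an eigenvalue, although neither theorem needs this. Let $\mathbf x$ minimize $q$ on $\mathcal S\setminus\{\mathbf 0\}$, and put $\mathbf r=\gamma C^TW^{-1}C\mathbf x-\eta\widetilde A\mathbf x$. Stationarity makes $\mathbf r$ orthogonal to $\mathcal S$, and both of its terms are orthogonal to $\ker(C)$. So $\mathbf r=\mathbf 0$ by (4.1), and (4.2) holds with $\nu=\eta$ and $\mathbf y=-\gamma\eta^{-1}W^{-1}C\mathbf x$.

### 4.1. The lower bound under mesh refinement

The estimate of $\eta$ rests on the following inequality.

**Lemma 4.3.** *For each $\mathbf v\in\mathcal S$ there is $\boldsymbol\mu\in\mathbb R^m$ with $\hat A\mathbf v=C^T\boldsymbol\mu$, and*

$$
(\mathbf z^TC^T\boldsymbol\mu)\,|\mathbf v|_{\hat A}\le|\mathbf z|_{\hat A}\,|\boldsymbol\mu|_W\,|C\mathbf v|_{W^{-1}}\qquad\forall\,\mathbf z\in\mathbb R^n. \tag{4.3}
$$

*Proof.* The vector $\hat A\mathbf v$ is orthogonal to $\ker(C)$, so it lies in the range of $C^T$. By (2.1),

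$$
\mathbf z^TC^T\boldsymbol\mu=\mathbf z^T\hat A\mathbf v\le|\mathbf z|_{\hat A}|\mathbf v|_{\hat A},
\qquad
|\mathbf v|_{\hat A}^2=\boldsymbol\mu^TC\mathbf v\le|\boldsymbol\mu|_W|C\mathbf v|_{W^{-1}}.
$$

Multiply the first inequality by $|\mathbf v|_{\hat A}$ and insert the second. ∎

We now introduce the constants in the bound. Let $T$ be the Gram matrix of the basis of $V_h$, so that $|\mathbf v|_T=\|v_h\|_V$. For $\alpha=2s$ we have $|\boldsymbol\mu|_W=h^s\|\mu_h\|_H$, and (1.2) and (1.3) give

$$
\tilde\beta_h:=\inf_{\boldsymbol\mu\ne\mathbf 0}\ \sup_{\mathbf w\ne\mathbf 0}\frac{\mathbf w^TC^T\boldsymbol\mu}{|\mathbf w|_T|\boldsymbol\mu|_W}\ \ge\ c_I\beta>0. \tag{4.4}
$$

The size of the fluctuation $\kappa Lv_h$ is measured by

$$
c_\kappa(\mathbf v):=h^{-2s}\,\frac{|\mathbf v|_E^2}{|\mathbf v|_T^2}.
$$

Finally, $\mathbf v_\perp$ denotes the component of $\mathbf v$ that is $T$-orthogonal to $\ker(C)$.

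**Theorem 4.4** ([1, Theorem 5.4])**.** *Assume (3.1), (1.2), and (1.3), and let $\alpha=2s$. Then, for every $\gamma>0$,*

$$
\eta\ \ge\ \min_{\mathbf 0\ne\mathbf v\in\mathcal S}\ \frac{1}{1+\dfrac{c_a}{\gamma\tilde\beta_h^2}+\dfrac{c_\kappa(\mathbf v_\perp)}{\tilde\beta_h^2}}. \tag{4.5}
$$

*Consequently, if $\gamma$ is fixed and $c_\kappa$ is bounded uniformly in $h$, then $\eta$ has a positive lower bound independent of $h$.*

*Proof.* Let $\mathbf 0\ne\mathbf v\in\mathcal S$, and take $\boldsymbol\mu$ from Lemma 4.3. If $\boldsymbol\mu=\mathbf 0$, then $q(\mathbf v)=1$.

Otherwise put $\mathbf z=T^{-1}C^T\boldsymbol\mu\ne\mathbf 0$, so that $\mathbf w^TC^T\boldsymbol\mu=\mathbf w^TT\mathbf z$ for all $\mathbf w$. This identity shows that $\mathbf z$ is $T$-orthogonal to $\ker(C)$. It also shows that the supremum in (4.4) is attained at $\mathbf w=\mathbf z$, whence $\mathbf z^TC^T\boldsymbol\mu\ge\tilde\beta_h|\mathbf z|_T|\boldsymbol\mu|_W$. Inserting this in (4.3) and cancelling $|\boldsymbol\mu|_W$, we obtain

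$$
\frac1{q(\mathbf v)}-1
=\frac{|\mathbf v|_{\hat A}^2}{\gamma|C\mathbf v|_{W^{-1}}^2}
\le\frac{|\mathbf z|_{\hat A}^2}{\gamma\tilde\beta_h^2|\mathbf z|_T^2}
\le\frac{c_a+\gamma c_\kappa(\mathbf z)}{\gamma\tilde\beta_h^2}.
$$

The last step uses $\hat A=A+\gamma h^{-2s}E$ and the continuity of $a_0$.

By (4.1), $\mathbf z$ differs from some $\mathbf v'\in\mathcal S$ by an element of $\ker(C)$. Then $\mathbf z=\mathbf v'_\perp$ and $\mathbf v'\ne\mathbf 0$. Thus in both cases $q(\mathbf v)$ is at least the right-hand side of (4.5), and so is $\eta$. The last assertion follows from $\tilde\beta_h\ge c_I\beta$. ∎

*Remark 4.5.* Beyond (3.2), the proofs use only that $E$ is symmetric positive semidefinite. Replacing $E$ by $0$ therefore covers the algebraic augmentation $A+\gamma C^TW^{-1}C$, provided this matrix is SPD. The bound (4.5) then reads $\eta\ge\gamma\tilde\beta_h^2/(c_a+\gamma\tilde\beta_h^2)$.

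### 4.2. Influence of the augmentation parameter

In [1], clustering of the spectrum at $1$ as $\gamma\to\infty$ is proved when $E$ is absent, and is observed numerically in an example with the variational augmentation. The right-hand side of (4.5) need not tend to $1$. However, the vector $\mathbf z$ in Lemma 4.3 is free, and another choice shows when clustering occurs.

**Proposition 4.6.** *Assume (3.1), fix $h$ and $\alpha$, and let $E$ be as in Section 3.1. All eigenvalues of $\widetilde{\mathcal P}_\gamma^{-1}\widetilde{\mathcal A}_\gamma$ tend to $1$ as $\gamma\to\infty$ if and only if $\Lambda_h\subseteq L(V_h)$.*

*Proof.* By Theorem 4.1 and Remark 4.2, it suffices to decide whether $\eta\to1$.

Suppose that $\Lambda_h\subseteq L(V_h)$. Since $\Lambda_h$ is finite-dimensional, there is a constant $c_e$, independent of $\gamma$, such that every $\mu_h\in\Lambda_h$ equals $Lz_h$ for some $z_h\in V_h$ with

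$$
a_0(z_h,z_h)\le c_e\,h^{-\alpha}\|\mu_h\|_H^2 .
$$

For this $z_h$ we have $\kappa Lz_h=0$, so

$$
\mathbf z^TC^T\boldsymbol\mu=\|\mu_h\|_H^2,\qquad
|\mathbf z|_{\hat A}|\boldsymbol\mu|_W\le c_e^{1/2}\|\mu_h\|_H^2 .
$$

Lemma 4.3 now gives $|\mathbf v|_{\hat A}^2\le c_e|C\mathbf v|_{W^{-1}}^2$ for all $\mathbf v\in\mathcal S$, the case $\boldsymbol\mu=\mathbf 0$ being trivial. Hence $\eta\ge\gamma/(\gamma+c_e)$, which tends to $1$.

Suppose instead that some $\mu_h\in\Lambda_h$ with $\|\mu_h\|_H=1$ has distance $d>0$ from $L(V_h)$ in $H$. By (3.1) and (4.1) there is $\mathbf v\in\mathcal S$ with $C\mathbf v=M\boldsymbol\mu$, that is, $\pi_HLv_h=\mu_h$. Then

$$
|C\mathbf v|_{W^{-1}}^2=h^{-\alpha},\qquad
|\mathbf v|_{\hat A}^2\ge\gamma h^{-\alpha}\|Lv_h-\mu_h\|_H^2\ge\gamma h^{-\alpha}d^2 .
$$

Hence $\eta\le q(\mathbf v)\le1/(1+d^2)$ for every $\gamma>0$. ∎

## 5. Conclusions

We have proved the spectral enclosure and the lower bound of [1] with their original hypotheses and constants. The enclosure is read off from the two block equations. The lower bound is inequality (4.3), evaluated at the inf-sup test vector, and a singular leading block requires no additional machinery. As in [1], the results concern the ideal preconditioner and a symmetric positive semidefinite form, and the uniform boundedness of $c_\kappa$ has to be checked in each application.

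## References

[1] M. Benzi, M. Feder, L. Heltai, and F. Mugnaioni, *A unified variational framework for augmented Lagrangian preconditioning of saddle point systems: applications to mixed-dimensional and fictitious domain methods*, arXiv:2610.30357, 2026.

[2] M. Benzi, M. Feder, L. Heltai, and F. Mugnaioni, *Augmented Lagrangian preconditioners for fictitious domain formulations of elliptic interface problems*, arXiv:2603.12993, 2026.

[3] M. Benzi, M. Feder, L. Heltai, and F. Mugnaioni, *Scalable augmented Lagrangian preconditioners for fictitious domain problems*, Comput. Methods Appl. Mech. Engrg., 450 (2026), 118522.

[4] M. Benzi and M. A. Olshanskii, *An augmented Lagrangian-based approach to the Oseen problem*, SIAM J. Sci. Comput., 28 (2006), pp. 2095–2113.

[5] D. Boffi, F. Brezzi, and M. Fortin, *Mixed Finite Element Methods and Applications*, Springer Ser. Comput. Math. 44, Springer, 2013.

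[6] D. Boffi and C. Lovadina, *Analysis of new augmented Lagrangian formulations for mixed finite element schemes*, Numer. Math., 75 (1997), pp. 405–419.

[7] P. E. Farrell, M. Neilan, C. Parker, and L. R. Scott, *On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems*, arXiv:2605.27069, 2026.

[8] G. H. Golub and C. Greif, *On solving block-structured indefinite linear systems*, SIAM J. Sci. Comput., 24 (2003), pp. 2076–2092.

[9] T. Heister and G. Rapin, *Efficient augmented Lagrangian-type preconditioning for the Oseen problem using Grad-Div stabilization*, Internat. J. Numer. Methods Fluids, 71 (2013), pp. 118–134.

[10] D. S. Malkus, *Eigenproblems associated with the discrete LBB condition for incompressible finite elements*, Internat. J. Engrg. Sci., 19 (1981), pp. 1299–1310.

[11] M. Olshanskii and A. Zhiliakov, *Recycling augmented Lagrangian preconditioner in an incompressible fluid solver*, arXiv:2012.10073, 2020.

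[12] J. Park, *Variational estimates for Schur complements of symmetric saddle point problems*, arXiv:2509.11434, 2025.
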